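# Learning Markov Random Fields from Slowly Sampled Dynamics: Optimal Dependence on the Sampling Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A higher-order Markov random field on $n$ spins can be learned in nearly quadratic time from a complete record of its Glauber dynamics. Learning it from independent samples is as hard as learning sparse parities with noise. We determine what happens between these extremes, when the learner sees only snapshots that are at least $h$ sweeps apart. For bounded-degree fields of any order and any fixed temperature, we recover the graph and the coefficients from $e^{O(h)}\log n$ snapshots of one trajectory, in time $e^{O(h)}n^2\log n$ and without a mixing assumption. Conversely, a learner that uses too few snapshots solves sparse parity with noise. Under the usual hardness conjecture, the exponential dependence on $h$ is therefore optimal up to the constant in the exponent. The computational advantage of dynamics persists for every $h=o(\log n)$ and disappears at a sufficiently large multiple of $\log n$. Exact recovery uses a fixed periodic schedule with gaps in $[h,2h]$. For equally spaced snapshots, we recover any given neighborhood at all but a small fraction of the spacings.

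## 1 Introduction

Markov random fields describe the dependence among many variables by a graph, and recovering that graph from data is a basic problem in learning theory. With independent samples, the general algorithms need a power of $n$ that grows linearly with the order of the interactions [2, 3]. This is believed to be unavoidable, since a single interaction can encode a noisy parity [2, 4]. Gaitonde, Moitra and Mossel [7] showed that the obstacle vanishes if one watches the Glauber dynamics of the field. In that setting, bounded-degree models of any order can be learned in time $\widetilde O(n^2)$.

Their result requires *fine time resolution*. The algorithm looks for updates of two spins in a window so short that the neighboring spins stay fixed. A sensor that is slower than the system never sees such a window. If measurements are $h$ time units apart, every spin is resampled about $h$ times between them, and for very large $h$ the measurements become independent. This leaves open how slowly the dynamics can be sampled before the noisy parity barrier returns, and how many measurements an efficient learner needs along the way.

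We answer both questions up to constants in the exponents. We construct a statistic of two spins that is positive on edges when the sampling interval is very small, and we extrapolate this fact to the long intervals that are observed. We then show that only a few pairs can make the statistic large, even at low temperature.

**Our Contributions.**

- We give an algorithm that recovers the whole model from $e^{O(h)}\log n$ snapshots in time $e^{O(h)}n^2\log n$ (Theorem 5.3). The time is $n^{2+o(1)}$ whenever $h=o(\log n)$.
- We prove the same bounds for recovering a given neighborhood from *equally spaced* snapshots at a typical spacing (Theorem 5.4).
- We show that efficient learners need $e^{\Omega(h)}$ snapshots unless sparse parity with noise is easy, even if they choose the observation times adaptively (Theorem 5.5). Without a limit on computation, $O(\log n)$ snapshots suffice for every $h$.

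### 1.1 Related Works

**Learning from Independent Samples.** Bresler, Mossel and Sly [1] recover bounded-degree fields by exhaustive conditional independence tests, and our second stage is a test of this kind. General algorithms for higher-order fields appear in [2, 3]. The reduction from noisy parity is given in [2, 4]. The fastest known algorithms for sparse noisy parity still have an exponent linear in the sparsity [5].

**Learning from Dynamics.** This line of work began with Bresler, Gamarnik and Shah [6]. The closest results to ours are [7], which treats higher-order fields when all update attempts are visible, and [8], which treats Ising models when all spin flips are visible. The use of short update or flip patterns whose probabilities combine into a square comes from these two papers. Recent work treats Gaussian models from fully observed trajectories [9, 10]. Correlated examples also help in learning Boolean functions under the uniform distribution [11]. Estimation from low-frequency observations has a separate history for diffusions [12].

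**Metastability and Extrapolation.** Our analysis uses measures whose square-root density has small Dirichlet energy. These are closely related to the locally stationary distributions of [13] and the metastable distributions of [14]. We pass from them to time averages by the Feynman–Kac method [15]. Our extrapolation formula is an instance of the classical recovery of bounded analytic functions by Blaschke products [16]; see [17] for the conditioning of such problems. Subtracting a time-shifted coincidence count is a familiar device in spike train analysis [18].

## 2 Preliminaries

### 2.1 Markov Random Fields and Glauber Dynamics

Write $\chi_S(x)=\prod_{i\in S}x_i$, and consider the distribution
$$\mu(x)\propto e^{\psi(x)},\qquad \psi=\sum_{\emptyset\ne S\subseteq[n]}\psi_S\chi_S,\qquad x\in\{\pm1\}^n.$$
Two distinct vertices $i,j$ are adjacent if $\psi_S\neq0$ for some $S\supseteq\{i,j\}$. The neighborhood of $i$ is $\mathcal N(i)$. Let $x^i$ be $x$ with spin $i$ flipped, and put $\nabla_if(x)=f(x^i)-f(x)$. Define
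$$u_i=\partial_i\psi,\qquad m_i=\tanh u_i,\qquad c_i(x)=\tfrac12\big(1-x_im_i(x)\big).$$
Here $m_i$ is the conditional mean of spin $i$ given the other spins.

In the Glauber dynamics $(X_t)_{t\ge0}$, each spin has an independent Poisson clock of rate one. When its clock rings, spin $i$ is resampled from its conditional law, so it flips with probability $c_i$. The generator and semigroup are
$$\mathcal Lf=\sum_ic_i\nabla_if,\qquad P_t=e^{t\mathcal L}.$$
One unit of time, or *sweep*, contains $n$ updates on average.

### 2.2 Observation Model

The learner receives snapshots $X_s$ of one trajectory at times in $[0,T]$ that are at least $h\ge1$ apart. It sees nothing between them.

The initial law is arbitrary. We assume a known number $\omega\ge0$ such that
$$\mathbb P(X_0=x)\le e^\omega\mu(x)\qquad\text{for all }x. \tag{2.1}$$
A stationary start has $\omega=0$. Under Assumption 5.1 below, $\omega=n(2\lambda+\log2)$ is valid for every start. Running times count arithmetic operations and random draws at unit cost.

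## 3 Existing Approaches and Their Limitations

### 3.1 Equilibrium Methods

One can ignore the order of the snapshots and apply a method designed for independent samples. Such a method has to search over groups of variables. For $\psi=\alpha\chi_S$, every proper subset of the spins in $S$ is uniformly distributed, so the one-time marginals of small groups reveal nothing about $S$.

### 3.2 Short-Window Methods

The methods of [6, 7, 8] test one pair at a time in a window of length much less than one. A natural attempt to recover such windows is to expand $P_\tau=(P_h)^{\tau/h}$ in a binomial series in $I-P_h$. Constant accuracy on the whole spectral interval $[0,1]$ takes $e^{\Theta(h/\tau)}$ terms. The resulting coefficients of the powers of $P_h$ are exponentially large in the number of terms. This route therefore has a doubly exponential cost, which is polynomial in $n$ only for $h=O(\log\log n)$.

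## 4 Algorithm: Shifted-Flip Screening

The algorithm makes a short list of possible neighbors for each vertex and then searches within that list. Its numerical parameters are fixed in Section 5.2.

### 4.1 Sampling Schedule

Let $t_1,\dots,t_L\in[h,2h]$ be *lags*, and let $r=q+4$ for a constant integer $q$. One *period* consists of $r$ gaps of length $t_1$, then $r$ gaps of length $t_2$, and so on. Its length is $\Delta=r\sum_lt_l$, and $[0,T]$ contains $M=\lfloor T/\Delta\rfloor$ periods. When $L=1$, the schedule is an equally spaced grid.

In each period, the $r+1$ consecutive snapshots at lag $t_l$ form the $l$-th *burst*. We draw $N$ of the $M$ periods uniformly with replacement and read only those. For a function $\Psi$ of a burst, $\widehat{\mathbb E}_l\Psi$ denotes its average over the $N$ selected $l$-th bursts.

### 4.2 Screening and Pruning

Number the snapshots of a burst from $0$ to $r$. Let $I^j_k$ indicate that spin $j$ differs between snapshots $k-1$ and $k$. For a small constant $\tau$ and $i\neq j$, define
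$$\Phi^{ij}=I^i_{q+2}\,\big(\tau-I^i_{q+1}-I^i_{q+4}\big)\,\big(I^j_{q+3}-I^j_1\big). \tag{4.1}$$

> **Algorithm 1: Shifted-Flip Screening.** For each vertex $i$, do the following.
>
> 1. Compute $S^{ij}_l=\widehat{\mathbb E}_l\Phi^{ij}$ for all $j\ne i$ and $l\le L$. For each $l$, keep the $\min(K,n-1)$ indices $j$ with the largest $|S^{ij}_l|$. Let $U_i$ be the union of these lists.
> 2. For $S\subseteq[n]\setminus\{i\}$, let $\widehat m_{i,S}(x)$ be the average of spin $i$ over those initial snapshots of the selected periods that agree with $x$ on $S$. Set it to zero if there are none. Find $S\subseteq U_i$ with $|S|\le d$ such that
> $$\|\widehat m_{i,S\cup S'}-\widehat m_{i,S}\|_\infty\le2\varepsilon_0\qquad\text{for all }S'\subseteq U_i\text{ with }|S'|\le d.$$
> If there is no such set, report failure at $i$.
> 3. Clip $\widehat m_{i,S}$ to $[-\tanh\lambda,\tanh\lambda]$ and apply $\operatorname{artanh}$ to obtain $\widehat u_i$. Estimate $\psi_{A\cup\{i\}}$ by the coefficient of $\chi_A$ in $\widehat u_i$. Estimate $\mathcal N(i)$ by the union of the sets $A$ whose coefficient exceeds $\alpha/2$ in absolute value.

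The two terms in the last factor of (4.1) have different roles. The term with $I^j_{q+3}$ detects an edge at the unobserved lag $\tau$. Subtracting $I^j_1$ cancels slowly varying correlations, which could otherwise put most vertices on the list.

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Degree, Width and Edge Strength).** There are known constants $d\ge1$, $\lambda>0$ and $0<\alpha\le\min(1,\lambda)$ such that:

1. every vertex has degree at most $d$;
2. $\sum_{S\ni i}|\psi_S|\le\lambda$ for every $i$;
3. every edge is contained in a set $S$ with $|\psi_S|\ge\alpha$.

Interactions may have any order up to $d+1$. The width $\lambda$ need not be small, so the dynamics may take exponentially long to mix.

In the problem $\mathrm{SPN}(n,d,\alpha)$, one must find an unknown set $S\subseteq[n-1]$ of size $d$ from independent examples. In each example, $x_1,\dots,x_{n-1}$ are uniform, and $x_n$ equals $\chi_S(x)$ with its sign reversed with probability $1/(1+e^{2\alpha})$.

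**Assumption 5.2 (Hardness of Sparse Parity with Noise).** For every $a>0$ there is a $d$ such that every $O(n^a)$-time algorithm for $\mathrm{SPN}(n,d,\alpha)$ has worst-case success probability below $1/2$ for all large $n$.

This conjecture is used only in Corollary 5.6.

### 5.2 Recovery Guarantees and Lower Bound

The symbols $C,C_0,C_1,C_2$ denote constants depending only on $(d,\lambda,\alpha)$, and $C$ may change between occurrences. Fix $\zeta\in(0,1]$, $\varepsilon\in(0,\alpha]$ and $\delta\in(0,1)$. Put $G=(2/\zeta)^h$ and $\ell=\log(2n/\delta)$. We use the parameters
$$p=\tfrac12e^{-2\lambda},\quad \gamma=p^{d+3}\alpha^2,\quad \tau=\frac{\gamma}{192(d+1)},\quad q=1+\Big\lceil\frac{16}{\tau^3\gamma^2}\Big\rceil,\quad \sigma=\frac{\tau^3\gamma}4,$$
$$D=\Big\lceil\frac h\tau\log\frac6\sigma\Big\rceil,\quad W=\Big(\frac{8e}\zeta\Big)^D,\quad \eta=\frac\sigma{4W},\quad K=\Big\lceil\Big(\frac{8e^{C_1h}}\eta\Big)^2\Big\rceil,$$
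$$\varepsilon_0=\tfrac19e^{-2\lambda}\varepsilon,\quad N=\lceil G^{C_0}\varepsilon^{-2}\ell\rceil,\quad T=G^{C_0}\varepsilon^{-2}(\ell+\omega).$$
Here $C_1$ is the constant in Proposition B.7, and $C_0$ is sufficiently large.

We call $D$ lags in $[h,2h]$ *admissible* if any two differ by at least $\zeta h/D$. The algorithm *succeeds at $i$* if it returns $\mathcal N(i)$ and estimates every $\psi_S$ with $i\in S$ to within $\varepsilon$.

**Theorem 5.3 (Exact Recovery).** *Under Assumption 5.1, run Algorithm 1 with any $L=D$ admissible lags. With probability at least $1-\delta$, it succeeds at every vertex. It reads at most $G^C\varepsilon^{-2}\ell$ snapshots and runs in time $G^C\varepsilon^{-2}n^2\ell$.*

For example, take $\zeta=1$ and $t_l=h+(l-1)h/D$. Then $G^C=e^{O(h)}$. The initial law affects the horizon $T$ but neither of the two cost bounds.

The proof is in Appendix B.1. Up to an error controlled by a Dirichlet form, the mean of $\Phi^{ij}$ is a bounded analytic function of the lag on the right half-plane. For an edge, this function is bounded away from zero at $\tau$. It therefore cannot be smaller than $G^{-C}$ at all $D$ admissible lags. A separate variance estimate shows that fewer than $K$ indices $j$ reach this level at any one lag.

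**Theorem 5.4 (Equally Spaced Snapshots).** *Under Assumption 5.1, run Algorithm 1 with $L=1$. Draw the single lag uniformly from $[h,2h]$, independently of the trajectory. For each vertex $i$, the algorithm succeeds at $i$ with probability at least $1-d\zeta-\delta$. The cost bounds of Theorem 5.3 hold.*

Suppose that $h=o(\log n)$, and choose $\zeta=\exp(-\sqrt{\log n/h})$, $\delta=1/n$ and $\varepsilon=\alpha$. The running time is then $n^{2+o(1)}$. By Markov's inequality, for each model and all but an $o(1)$ fraction of the spacings, the algorithm succeeds at all but $o(n)$ vertices with probability $1-o(1)$.

**Theorem 5.5 (Reduction from Noisy Parity).** *Suppose a learner outputs $\mathcal N(n)$ with probability at least $2/3$ for every model satisfying Assumption 5.1, from a stationary start. Suppose it uses at most*
$$2^{-d-5}\exp\big(e^{-4\alpha}h\big)$$
*snapshots, at possibly random and adaptive times that are at least $h$ apart. Then $\mathrm{SPN}(n,d,\alpha)$ can be solved with probability above $1/2$, in the learner's running time plus $O(n)$ per snapshot.*

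**Corollary 5.6 (Optimal Dependence on the Sampling Interval).** *Fix $\alpha$, $\lambda$ and $a\ge3$, and grant Assumption 5.2. For every sufficiently large constant $d$, there are constants $0<a_1<a_2$ with the following properties. Consider learners that run in time $O(n^a)$ and recover the graph with probability at least $2/3$ from a stationary start.*

1. *If $\log\log n\le h\le a_1\log n$, the least number of snapshots such a learner needs is $e^{\Theta(h)}$.*
2. *If $h\ge a_2\log n$, no such learner exists.*

Both statements are proved in Appendix B.2.

**Remark 5.7 (A Computational–Statistical Gap).** Skip step 1 and take $U_i=[n]\setminus\{i\}$. The proof then needs only event (IV) of Appendix B.1. For constant $\varepsilon$ and $\delta$, this event requires $N=O(\log n)$ and $M=O(\log n+\omega)$, uniformly in $h$. With $L=1$, the graph is therefore recoverable from $O(\log n)$ snapshots in time $n^{O(d)}$. The exponential cost in Corollary 5.6 is purely computational.

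## 6 Conclusion and Future Works

Under the noisy parity conjecture, sampling a Glauber trajectory once every $h$ sweeps costs an efficient learner $e^{\Theta(h)}$ snapshots in the range of Corollary 5.6. The computational benefit of observing dynamics ends at intervals of order $\log n$.

Our constants in the exponent are large and do not match those of the lower bound. Theorem 5.4 permits exceptional spacings that depend on the vertex. We do not know whether a singly exponential cost suffices for efficient exact recovery at every single spacing. Finally, our short-lag identity uses heat-bath updates, so other reversible chains may need a different statistic.

## Appendix A: Mathematical Background

Inner products and unmarked norms are those of $L^2(\mu)$. Define
$$F_if(x)=c_i(x)f(x^i),\qquad \Pi_if=f+c_i\nabla_if.$$
Detailed balance says that $\mu(x)c_i(x)=\mu(x^i)c_i(x^i)$, so $F_i$ is self-adjoint. The operator $\Pi_i$ is conditional expectation given all spins except $i$. Thus $\mathcal L=\sum_i(\Pi_i-I)$ is self-adjoint and nonpositive. We also have $c_i(x^i)=1-c_i(x)$ and $p\le c_i\le1-p$.

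The Dirichlet form is
$$\mathcal E(f,g)=-\langle f,\mathcal Lg\rangle=\tfrac12\sum_i\mathbb E_\mu[c_i\nabla_if\,\nabla_ig],\qquad \|f\|_{\mathcal E}^2:=\mathcal E(f,f)=\sum_i\|f-\Pi_if\|^2.$$
Throughout the appendices, $\varphi$ is an arbitrary real function with $\|\varphi\|=1$. We write
$$\nu(f)=\mathbb E_\mu[\varphi^2f],\qquad \mathcal A(f)=\frac1T\int_0^Tf(X_s)\,ds.$$
For a function $\Psi$ of a burst, put $\Psi_t(x)=\mathbb E_x\Psi(X_0,X_t,\dots,X_{rt})$. By (2.1), every event has probability at most $e^\omega$ times its probability under a stationary start.

**Lemma A.1 (Feynman–Kac Bound; cf. [15]).** *Let $b>0$, and suppose that $\nu(f)\le a+b\|\varphi\|_{\mathcal E}$ for every $\varphi$. Then, for $\xi>0$,*
$$\mathbb P\big(\mathcal A(f)>a+\xi\big)\le e^{\omega-T\xi^2/b^2}.$$

*Proof.* For $\theta>0$, the largest eigenvalue of $\mathcal L+\theta(f-a)$ is
$$\sup_\varphi\big\{\theta\nu(f-a)-\|\varphi\|_{\mathcal E}^2\big\}\le\theta^2b^2/4.$$
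Hence
$$\mathbb E_\mu e^{\theta T\mathcal A(f-a)}=\langle1,e^{T(\mathcal L+\theta(f-a))}1\rangle\le e^{T\theta^2b^2/4}.$$
Apply Markov's inequality with $\theta=2\xi/b^2$, and then (2.1). ∎

Let $\operatorname{osc}(f)$ be the vector with entries $\|\nabla_if\|_\infty$, and let $|f|_*$ be its Euclidean norm. Define $R_{jk}=\sum_{S\ni j,k}|\psi_S|$ for $j\ne k$, and $R_{jj}=0$. The matrix $R$ is symmetric and nonnegative, with row sums at most $d\lambda$.

**Lemma A.2 (Propagation of Influence; cf. [19, Chapter I]).** *Entrywise, $\operatorname{osc}(P_tf)\le e^{tR}\operatorname{osc}(f)$. Consequently,*
$$|P_tf|_*\le e^{d\lambda t}|f|_*,\qquad \operatorname{Var}_xf(X_t)\le te^{2d\lambda t}|f|_*^2.$$

*Proof.* Couple the chains started at $x$ and $x^i$ by using the same clocks and optimally coupled updates. An update of $j$ leaves a disagreement there with probability
$$\tfrac12|m_j(X)-m_j(X')|\le\sum_kR_{jk}\mathbf 1\{X_k\ne X'_k\}.$$
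The vector $\pi(t)$ of disagreement probabilities therefore satisfies $\pi'\le R\pi$. It follows that $\pi_j(t)\le(e^{tR})_{ji}$, which gives the first two bounds. The third follows from the identity
$$\operatorname{Var}_xf(X_t)=\int_0^tP_s\Big[\sum_kc_k(\nabla_kP_{t-s}f)^2\Big](x)\,ds.\qquad∎$$

## Appendix B: Proofs

We prove the main results first. The estimates they use are collected in Appendix B.3.

### B.1 Analysis of Shifted-Flip Screening

*Proof of Theorem 5.3.*

**Decomposition of the Success Event.** Consider the following four events.

- **(I)** For every edge $ij$, $\max_l|\mathcal A(\Phi^{ij}_{t_l})|\ge2\eta$.
- **(II)** For all $i\neq j$ and all $l$, $|S_l^{ij}-\mathcal A(\Phi^{ij}_{t_l})|\le\eta$.
- **(III)** For all $i$ and $l$, fewer than $K$ indices $j$ satisfy $|S_l^{ij}|\ge\eta$.
- **(IV)** For all $i$ and all $S$ with $\mathcal N(i)\subseteq S\subseteq[n]\setminus\{i\}$ and $|S|\le2d$, $\|\widehat m_{i,S}-m_i\|_\infty\le\varepsilon_0$.

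Events (I)–(III) imply that $\mathcal N(i)\subseteq U_i$.

Given this inclusion and (IV), the set $\mathcal N(i)$ passes the test in step 2. Any set $S$ that passes satisfies $\|\widehat m_{i,S}-m_i\|_\infty\le3\varepsilon_0$, as one sees by taking $S'=\mathcal N(i)$. The function $\operatorname{artanh}$ is $e^{2\lambda}$-Lipschitz on the clipping interval, so $\|\widehat u_i-u_i\|_\infty\le\varepsilon/3$. Every coefficient then has error at most $\varepsilon/3\le\alpha/3$. By Assumption 5.1, the algorithm succeeds at $i$.

**Bounding the Failure Probabilities.** Each event follows from applications of Lemmas A.1 and B.2.

(i) For an edge $ij$, let $f=\sum_lw_l\Phi_{t_l}^{ij}$ be the function in Proposition B.6. Apply Lemma A.1 to $-f$ with $\xi=\sigma/2$. This gives $\mathcal A(f)\ge\sigma/2$. Since $\sum_l|w_l|\le W$, event (I) follows.

(ii) Apply Lemma B.2 to $\Phi^{ij}/2$ with $\xi=\eta/2$. This gives (II).

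(iii) Take a set $U$ of size $K$, signs $\theta\in\{\pm1\}^U$, and the function $\Psi^{U,\theta}$ of Proposition B.7. Our choice of $K$ gives $e^{C_1h}/\sqrt K\le\eta/8$. Applying both lemmas with $\xi=\eta/8$ yields
$$\widehat{\mathbb E}_l\Psi^{U,\theta}\le3\eta/8.$$
We require this for all $U,\theta,l$. If (III) failed, we could choose $K$ offending indices and set $\theta_j=\operatorname{sign}S_l^{ij}$. By (4.1),
$$\eta\le\frac1K\sum_{j\in U}\theta_jS_l^{ij}\le2\,\widehat{\mathbb E}_l\Psi^{U,\theta}\le\frac{3\eta}4,$$
which is a contradiction.

(iv) Fix $i$ and $S$ as in (IV), and fix $z\in\{\pm1\}^S$. Put
$$f_1=\mathbf 1\{x_S=z\},\qquad f_2=\tfrac12f_1\,(x_i-m_i).$$
Since $\Pi_if_2=0$, Lemma B.1(c) gives
$$\nu(f_1)\ge p^{2d}-4d\|\varphi\|_{\mathcal E},\qquad |\nu(f_2)|\le2\|\varphi\|_{\mathcal E}.$$
Regard $f_1$ and $f_2$ as functions of the first snapshot of a burst. Apply both lemmas with $\xi=p^{2d}\varepsilon_0/8$. We obtain $\widehat{\mathbb E}_1f_1\ge p^{2d}/2$ and $|\widehat{\mathbb E}_1f_2|\le2\xi$. The function $m_i$ is constant on $\{x_S=z\}$, so
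$$|\widehat m_{i,S}(z)-m_i(z)|=\frac{2|\widehat{\mathbb E}_1f_2|}{\widehat{\mathbb E}_1f_1}\le\varepsilon_0.$$

We now take a union bound. Since $G\ge2^h$ and $D\le Ch$, there is a constant $C_2$, independent of $C_0$, with the following properties:

- The quantities $D,W,K,1/\eta,\Delta$, and all slopes $b$ used in Lemma A.1, are at most $G^{C_2}$.
- Every tolerance $\xi$ is at least $\varepsilon G^{-C_2}$.
- The number of applications is at most $\exp(G^{C_2}\ell)$. This remains true if step (i) is repeated for $W$ different admissible tuples.

For large $C_0$, we have $M\ge T/(2\Delta)$, and the term $\omega$ in $T$ absorbs the factor $e^\omega$. Each application then fails with probability at most
$$6\exp\big(-G^{C_0-3C_2}\ell/1024\big).$$
We choose $C_0$ so that the total failure probability is at most $\delta/(4d)$.

**Cost.** The algorithm reads at most $N(rL+1)$ snapshots. Step 1 takes $O(n^2LN)$ operations. Steps 2 and 3 take at most $Cn(LK+1)^{2d}N$ operations. These give the stated bounds. ∎

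*Proof of Theorem 5.4.* Fix an edge $ij$, and define
$$Z=\{t\in[h,2h]:|\mathcal A(\Phi^{ij}_t)|<2\eta\}.$$
This set depends on the trajectory but not on the chosen lag. Step (i) above concerns only $\mathcal A$, so it applies to any admissible tuple, whether or not those lags are sampled.

Let $\rho=\zeta h/D$. For $v\in[0,\rho)$, the grid $\Gamma_v=(h+v+\rho\mathbb Z)\cap[h,2h]$ has at most $2D/\zeta$ points. It has at most $(2e/\zeta)^D\le W$ subsets of size $D$, and each of them is admissible. By the preceding union bound, $|Z\cap\Gamma_v|<D$ except with probability $\delta/(4d)$. Therefore
$$\mathbb P(t_1\in Z)=\frac1h\int_0^\rho\mathbb E|Z\cap\Gamma_v|\,dv\le\frac\rho h\Big(D+\frac{2D}\zeta\cdot\frac\delta{4d}\Big)=\zeta+\frac\delta{2d}.$$
Summing over the neighbors of $i$, the part of (I) that concerns $i$ fails with probability at most $d\zeta+\delta/2$.

The proofs of (II)–(IV) apply to each fixed value of $t_1$. These events fail with total probability at most $\delta/2$. Together, the four events imply success at $i$. ∎

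### B.2 Proof of the Lower Bound

*Proof of Theorem 5.5.* Examples of $\mathrm{SPN}(n,d,\alpha)$ are independent samples from the field $\psi=\alpha\chi_B$, where $B=S\cup\{n\}$. This field satisfies Assumption 5.1 and has $\mathcal N(n)=S$. The spins outside $B$ evolve independently of each other and of $B$.

Let $\pi$ be the stationary law on $B$. The ratio of its largest to its smallest mass is $e^{2\alpha}$, and all flip rates are at least $e^{-2\alpha}/2$. Comparison with the Poincaré inequality on the uniform cube gives
$$\operatorname{Var}_\pi f\le\frac{e^{2\alpha}}4\sum_{j\in B}\mathbb E_\pi(\nabla_jf)^2\le e^{4\alpha}\mathcal E(f,f).$$
Thus the spectral gap on $B$ is at least $\kappa=e^{-4\alpha}$. After a time $t\ge h$, from any start, the total variation distance from $\pi$ is at most
$$\tfrac12(\min\pi)^{-1/2}e^{-\kappa h}\le2^{d/2}e^{\alpha}e^{-\kappa h}.$$

We simulate the snapshots without knowing $S$. The first snapshot is an example. When the learner requests a gap $t\ge h$, we draw a fresh example. Independently for each coordinate, with probability $e^{-t}$, we replace its value by the value in the previous snapshot.

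Outside $B$, this is exactly the Glauber transition. On $B$, its law is within $(d+1)e^{-h}$ of $\pi$. In both the simulation and the true chain, the two groups of spins are conditionally independent given the past. The two transitions therefore differ in total variation by at most
$$\big(d+1+2^{d/2}e^\alpha\big)e^{-\kappa h}\le2^{d+2}e^{-\kappa h}.$$
Couple the two experiments one snapshot at a time, using the same internal randomness for the learner. They disagree with probability at most $1/8$. The simulated learner thus returns $S$ with probability at least $2/3-1/8>1/2$. ∎

*Proof of Corollary 5.6.* Apply Theorem 5.3 with $\zeta=1$, $\varepsilon=\alpha$ and $\delta=1/3$. For small $a_1$, its running time is $O(n^3)$. It uses $e^{O(h)}$ snapshots when $h\ge\log\log n$.

For the lower bound, apply Assumption 5.2 with exponent $a+1$. The resulting parity instance belongs to our class for every larger degree bound. By Theorem 5.5, an $O(n^a)$-time learner needs more than $2^{-d-5}e^{\kappa h}$ snapshots. For $h\ge(a+1)\kappa^{-1}\log n$, this exceeds its running time. ∎

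### B.3 Lemmas and Propositions

**Local Equilibrium and Sampling Error.** The first lemma says that $\nu$ is approximately stationary and reversible when $\|\varphi\|_{\mathcal E}$ is small.

**Lemma B.1.** *Let $|f|,|g|\le1$ and $t>0$.*

*(a) We have $\mathbb E_\mu(\varphi(X_t)-\varphi(X_0))^2\le2t\|\varphi\|_{\mathcal E}^2$ and $|\nu(P_tf)-\nu(f)|\le2\sqrt{2t}\,\|\varphi\|_{\mathcal E}$.*

*(b) We have $|\nu(fF_ig)-\nu(gF_if)|\le2\|\varphi\|_{\mathcal E}$.*

*(c) We have $|\nu(\Pi_if)-\nu(f)|\le2\|\varphi\|_{\mathcal E}$. If $f\ge0$ depends on at most $k$ spins, then $\nu(f)\ge p^k\max f-2k\|\varphi\|_{\mathcal E}$.*

*(d) If $\Pi_if=0$, then $\nu(|P_tf|)\le t^{-1/2}+(1+\sqrt{2t})\|\varphi\|_{\mathcal E}$.*

*Proof.* (a) The first expectation equals $2\langle\varphi,(I-P_t)\varphi\rangle$, and $I-P_t\preceq-t\mathcal L$. For the second claim, apply Cauchy–Schwarz to
$$\nu(P_tf)-\nu(f)=\mathbb E_\mu\big[(\varphi(X_0)^2-\varphi(X_t)^2)f(X_t)\big].$$

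(b) Pointwise, $|\varphi F_ig-F_i(\varphi g)|\le|c_i\nabla_i\varphi|=|\varphi-\Pi_i\varphi|$. Hence $\nu(fF_ig)$ is within $\|\varphi\|_{\mathcal E}$ of $\langle\varphi f,F_i(\varphi g)\rangle$. The latter is symmetric in $f$ and $g$.

(c) Since $\Pi_if-f=F_if-fF_i1$, the first claim follows from (b). Now apply it successively to the $k$ spins on which $f$ depends. Resampling these spins in order reaches a maximizer of $f$ with probability at least $p^k$, from any start.

(d) Let $\|w\|=1$ and $y=P_tw$. The spectral theorem gives $\|y\|\le1$ and $\|y\|_{\mathcal E}\le t^{-1/2}$. Since $\Pi_if=0$,
$$\langle w,P_t(\varphi f)\rangle=\mathbb E_\mu\big[(y\varphi-\Pi_iy\,\Pi_i\varphi)f\big]\le\|y-\Pi_iy\|+\|\varphi-\Pi_i\varphi\|.$$
Thus $\|P_t(\varphi f)\|\le t^{-1/2}+\|\varphi\|_{\mathcal E}$. By Jensen's inequality and (a),
$$\|\varphi P_tf-P_t(\varphi f)\|\le\sqrt{2t}\,\|\varphi\|_{\mathcal E}.$$
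Finally, $\nu(|P_tf|)\le\|\varphi P_tf\|$. ∎

The next lemma compares the averages on different grids with one common time average. It does not require that time average to be close to its equilibrium value.

**Lemma B.2.** *If $|\Psi|\le1$ and $0<\xi\le1$, then*
$$\mathbb P\big(|\widehat{\mathbb E}_l\Psi-\mathcal A(\Psi_{t_l})|>\xi\big)\le2e^{-N\xi^2/32}+4e^{\omega-M\xi^2/512}.$$

*Proof.* The bound is trivial if $M\xi<8$, so assume otherwise. Put $f=\Psi_{t_l}$, and let the $l$-th bursts start at the times $m\Delta+v_l$ for $0\le m<M$. We make four comparisons, each with error at most $\xi/4$.

First, condition on the trajectory. Hoeffding's inequality compares $\widehat{\mathbb E}_l\Psi$ with the average over all $M$ bursts, with failure probability $2e^{-N\xi^2/32}$.

Second, the Azuma–Hoeffding inequality compares that average with $M^{-1}\sum_mf(X_{m\Delta+v_l})$, with failure probability $2e^{-M\xi^2/32}$.

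Third, we compare this grid average with the time average over $[0,M\Delta]$. For $|\theta|\le1/2$ and $s\ge0$, write
$$Q_\theta:=e^{\theta f}P_se^{-\theta f}=P_s+\theta\Omega+\mathcal R,\qquad \Omega=fP_s-P_sf,$$
where $f$ acts by multiplication. The kernel of $\mathcal R$ is bounded in absolute value by $4\theta^2P_s(x,y)$, so $\|\mathcal R\|\le4\theta^2$. The operator $\Omega$ is antisymmetric and has norm at most $2$.

Let $z=\|\varphi-P_s\varphi\|$. Since $0\preceq P_s\preceq I$, we have $\|P_s\varphi\|^2\le1-z^2$. Antisymmetry gives
$$|\langle P_s\varphi,\Omega\varphi\rangle|=|\langle P_s\varphi-\varphi,\Omega\varphi\rangle|\le2z.$$
It follows that
$$\|(P_s+\theta\Omega)\varphi\|^2\le1-z^2+4|\theta|z+4\theta^2\le1+8\theta^2.$$
Hence $\|Q_\theta\|\le\sqrt{1+8\theta^2}+4\theta^2\le e^{8\theta^2}$.

For $v\in[0,\Delta]$, take $s=|v-v_l|$. With the sign determined by the order of $v$ and $v_l$, the Markov property gives
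$$\mathbb E_\mu\exp\Big(\theta\sum_m\big[f(X_{m\Delta+v_l})-f(X_{m\Delta+v})\big]\Big)=\langle1,(Q_{\pm\theta}P_{\Delta-s})^M1\rangle\le e^{8\theta^2M}.$$
By Jensen's inequality, the bound persists when the exponent is averaged over $v\in[0,\Delta]$. Taking $\theta=\pm\xi/64$ bounds the failure probability of the third comparison by $2e^{\omega-M\xi^2/512}$.

Fourth, the time averages over $[0,M\Delta]$ and $[0,T]$ differ by at most $2/M\le\xi/4$. ∎

**Signal at a Short Lag.** We begin with a flip-pattern expansion of the kind used in [8].

**Lemma B.3.** *Divide $[0,4\tau]$ into four windows of length $\tau$. Choose $k$ of them, and assign to them, in chronological order, spins $i_1,\dots,i_k\in\{i,j\}$. Starting from $x$, the probability that each assigned spin differs at the two ends of its window is within $8(d+1)\tau^{k+1}$ of $\tau^k(F_{i_1}\cdots F_{i_k}1)(x)$.*

*Proof.* Let $V=\{i,j\}\cup\mathcal N(i)\cup\mathcal N(j)$, so that $|V|\le2d+2$. The event requires each assigned clock to ring in its window, which has probability at most $\tau^k$.

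With probability $\tau^ke^{-4|V|\tau}$, each assigned clock rings exactly once in its window and there are no other rings in $V$ during $[0,4\tau]$. In that case, all the required flips occur with conditional probability $(F_{i_1}\cdots F_{i_k}1)(x)\in[0,1]$. The error is therefore at most $\tau^k(1-e^{-4|V|\tau})\le4|V|\tau^{k+1}$. ∎

**Proposition B.4.** *If $ij$ is an edge, then $\nu(\Phi^{ij}_\tau)\ge2\sigma-C\|\varphi\|_{\mathcal E}$.*

*Proof.* Define
$$H=F_iF_j1-F_iF_iF_j1-F_iF_jF_i1,\qquad v=F_i1-2F_iF_i1.$$
The operator $F_iF_i$ is multiplication by $c_i(1-c_i)$. Hence $v=c_i(2c_i-1)$, which satisfies $|v|\le1$ and $\Pi_iv=0$.

At lag $\tau$, put $Y=I^i_2(\tau-I^i_1-I^i_4)$. Lemma B.3 gives
$$|\mathbb E_x[YI_3^j]-\tau^3H(x)|\le24(d+1)\tau^4,\qquad |\mathbb E_xY-\tau^2v(x)|\le24(d+1)\tau^3.$$
Let $s=(q-1)\tau$. The Markov property and the bound $\mathbb E_xI^j_1\le\tau$ yield
$$\Phi_\tau^{ij}\ge\tau^3P_{q\tau}H-\tau^2P_\tau|P_sv|-48(d+1)\tau^4.$$
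Our parameters satisfy $48(d+1)\tau=\gamma/4$ and $s^{-1/2}\le\tau\gamma/4$. By Lemma B.1(a) and (d),
$$\nu(\Phi^{ij}_\tau)\ge\tau^3\big(\nu(H)-\gamma/2\big)-C\|\varphi\|_{\mathcal E}. \tag{B.1}$$

It remains to bound $\nu(H)$. Write $\widetilde c_i(x)=c_i(x^j)$, and let $\approx$ denote equality up to $C\|\varphi\|_{\mathcal E}$. Lemma B.1(b) gives
$$\nu(F_iF_j1)\approx\nu(c_ic_j),\qquad \nu(F_iF_jF_i1)\approx\nu(c_ic_j\widetilde c_i),\qquad \nu(c_j\widetilde c_i^{\,2})=\nu\big(F_j(c_i^2)\big)\approx\nu(c_jc_i^2).$$
Also, $F_iF_iF_j1=c_i(1-c_i)c_j$. Combining these relations,
$$\nu(H)\approx\nu\big(c_j(c_i^2-c_i\widetilde c_i)\big)\approx\tfrac12\nu\big(c_j(\nabla_jc_i)^2\big).$$

Since $|u_i|\le\lambda$, we have $|\nabla_jc_i|\ge e^{-2\lambda}|\partial_i\partial_j\psi|$. Therefore
$$\tfrac12c_j(\nabla_jc_i)^2\ge p^3(\partial_i\partial_j\psi)^2.$$
The polynomial $\partial_i\partial_j\psi$ depends on at most $d$ spins and is bounded by $\lambda$. It has a coefficient of magnitude at least $\alpha$, so its supremum norm is at least $\alpha$. Lemma B.1(c), applied to $(\partial_i\partial_j\psi)^2/\lambda^2$, gives
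$$\nu(H)\ge\gamma-C\|\varphi\|_{\mathcal E}.$$
Substitute this into (B.1) and use $\tau^3\gamma/2=2\sigma$. ∎

**Extrapolation to Long Lags.**

**Lemma B.5.** *For admissible lags $t_1,\dots,t_D$, there are real weights $w_l$ with $\sum_l|w_l|\le W$ such that*
$$\Big|g(\tau)-\sum_lw_lg(t_l)\Big|\le e^{-D\tau/h}\sup_{\operatorname{Re}z\ge0}|g(z)|$$
*for every entire function $g$ that is bounded on the right half-plane.*

*Proof.* Order the lags increasingly, and define
$$B(z)=\prod_l\frac{z-t_l}{z+t_l},\qquad w_l=-\frac{2\tau B(\tau)}{(t_l^2-\tau^2)B'(t_l)}.$$
Integrate
$$g(z)\,\frac{B(\tau)}{B(z)}\,\frac{2\tau}{z^2-\tau^2}$$
around a large right half-disc. The residues sum to $g(\tau)-\sum_lw_lg(t_l)$. The integral over the arc tends to zero, and $|B|=1$ on the imaginary axis. Since
$$\frac1{2\pi}\int_{\mathbb R}\frac{2\tau}{y^2+\tau^2}\,dy=1,$$
the error is at most $|B(\tau)|\sup|g|$. Moreover, $|B(\tau)|\le\prod_le^{-2\tau/t_l}\le e^{-D\tau/h}$.

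Admissibility gives
$$|B'(t_l)|\ge\frac1{2t_l}\Big(\frac\zeta{4D}\Big)^{D-1}(l-1)!\,(D-l)!.$$
Since $\tau\le t_l/4$, we have $4\tau t_l/(t_l^2-\tau^2)\le2$. Thus
$$\sum_l|w_l|\le2\Big(\frac{4D}\zeta\Big)^{D-1}\frac{2^{D-1}}{(D-1)!}\le\Big(\frac{8e}\zeta\Big)^D.\qquad∎$$

**Proposition B.6.** *For every edge $ij$, the weights of Lemma B.5 satisfy*
$$\nu\Big(\sum_lw_l\Phi^{ij}_{t_l}\Big)\ge\sigma-CW\sqrt h\,\|\varphi\|_{\mathcal E}.$$

*Proof.* Define
$$g(t)=\mathbb E_\mu\big[\varphi(X_0)\,\Phi^{ij}(X_0,X_t,\dots,X_{rt})\,\varphi(X_{rt})\big].$$
By Lemma B.1(a) and $|\Phi^{ij}|\le2$,
$$|g(t)-\nu(\Phi_t^{ij})|\le2\sqrt{2rt}\,\|\varphi\|_{\mathcal E}. \tag{B.2}$$

Each flip indicator has the form $(1-yy')/2$, where $y$ and $y'$ are two observed spin values. Expanding (4.1) expresses $g(t)$ as a linear combination of terms
$$\langle\varphi,A_0e^{t\mathcal L}A_1\cdots e^{t\mathcal L}A_r\varphi\rangle.$$
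Each $A_k$ is multiplication by a $\pm1$-valued function. The absolute values of the coefficients sum to at most $2(2+\tau)\le6$.

Since $\mathcal L$ is self-adjoint and nonpositive, $\|e^{z\mathcal L}\|\le1$ for $\operatorname{Re}z\ge0$. Hence $g$ extends to an entire function bounded by $6$ on the right half-plane. Lemma B.5 and the choice of $D$ give
$$\sum_lw_lg(t_l)\ge g(\tau)-\sigma.$$
Apply (B.2) at $\tau$ and at each $t_l$, and then use Proposition B.4. The weights do not depend on $\varphi$, as Lemma A.1 requires. ∎

**Number of False Candidates.**

**Proposition B.7.** *There is a constant $C_1$ with the following property. For any nonempty $U\subseteq[n]$ and $\theta\in\{\pm1\}^U$, let*
$$\Psi^{U,\theta}=\frac1{|U|}\Big|\sum_{j\in U}\theta_j\big(I^j_{q+3}-I^j_1\big)\Big|\in[0,1].$$
*Then, for every $t\in[h,2h]$,*
$$\nu(\Psi^{U,\theta}_t)\le e^{C_1h}\big(|U|^{-1/2}+\|\varphi\|_{\mathcal E}\big).$$

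*Proof.* Write $k=|U|$ and $s=(q+2)t\le Ch$. Define
$$\beta(x,y)=\sum_{j\in U}\theta_j\mathbf 1\{x_j\ne y_j\},\qquad g(x)=\mathbb E_x\beta(x,X_t),\qquad f=g-P_sg.$$
Then $k\Psi^{U,\theta}=|\beta(X_s,X_{s+t})-\beta(X_0,X_t)|$ and $|f|\le k$.

Changing one argument of $\beta$ at a time, Lemma A.2 gives $\operatorname{osc}(g)\le\mathbf 1_U+e^{tR}\mathbf 1_U$. Consequently,
$$|f|_*\le e^{Ch}\sqrt k,\qquad |P_vg|_*\le e^{Ch}\sqrt k\quad\text{for }0\le v\le s. \tag{B.3}$$
By the variance bound in Lemma A.2, each of the three differences
$$\beta(X_0,X_t)-g(X_0),\qquad \beta(X_s,X_{s+t})-g(X_s),\qquad g(X_s)-P_sg(X_0)$$
has expected absolute value at most $e^{Ch}\sqrt k$, from every start. Hence
$$k\Psi_t^{U,\theta}\le e^{Ch}\sqrt k+|f|. \tag{B.4}$$

To bound $\nu(|f|)$, write $f=-\int_0^s\mathcal LP_vg\,dv$. This gives
$$\nu(f^2)=\int_0^s\mathcal E(\varphi^2f,P_vg)\,dv.$$
The discrete product rule reads
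$$\nabla_i(\varphi^2f)(x)=\varphi(x)^2\nabla_if(x)+f(x^i)\big(\varphi(x)+\varphi(x^i)\big)\nabla_i\varphi(x).$$
Detailed balance gives $\mathbb E_\mu[c_i(\varphi(x)+\varphi(x^i))^2]\le4$. By Cauchy–Schwarz, for every function $y$,
$$|\mathcal E(\varphi^2f,y)|\le\tfrac12|f|_*|y|_*+\sqrt2\,k\,|y|_*\|\varphi\|_{\mathcal E}.$$
Together with (B.3), this yields
$$\nu(f^2)\le e^{Ch}\big(k+k^{3/2}\|\varphi\|_{\mathcal E}\big)\le e^{Ch}\big(\sqrt k+k\|\varphi\|_{\mathcal E}\big)^2.$$
Use $\nu(|f|)\le\nu(f^2)^{1/2}$ in (B.4) and divide by $k$. ∎
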